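# A Short Proof of the Variance Bound for Stratified Array-RQMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Array-RQMC advances $n$ copies of a Markov chain together and sorts them before each transition. L'Ecuyer, Lécot, and Tuffin gave an explicit $O(n^{-3/2})$ bound on the variance of the average cost at a fixed step. It applies to real-valued chains simulated by inversion from stratified samples, with $n$ a square, when the cost and the transition distribution functions (as functions of the current state) have bounded variation. We prove this bound, with the same constant, without examining the boundary of any integration region. The key estimate comes from the law of total variance and the fact that a random variable confined to an interval of length 1 has variance at most $1/4$. The proof accounts for the dependence created by sorting the points, and it also yields the $O(n^{-1/2})$ worst-case error bound.

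**Keywords:** Array-RQMC, Markov chain, stratified sampling, variance bound, random permutation.

## 1 Introduction

When many copies of a Markov chain are simulated, their empirical distribution can be made more accurate by giving well-spread random numbers to copies that are in nearby states. The array-RQMC method of L'Ecuyer et al. (2008), a randomized descendant of the method of Lécot and Tuffin (2004), does this by sorting the copies at each step. The main theorem of that paper, its Proposition 9, bounds the variance by an explicit multiple of $n^{-3/2}$, for a one-dimensional chain simulated by inversion from stratified points, under bounded-variation conditions. Our purpose is to give a simpler proof. Throughout, references to the statements and proofs of that paper are to its version of August 23, 2006.

**Earlier Proofs.** The original argument represents a transition as the integration of a region under a histogram. It locates the subsquares cut by the boundary of that region, treats the highest and lowest ones in each column separately, and controls their combined variance by an auxiliary inequality on rectangles. A second case analysis, together with a notion of integral discrepancy, gives the worst-case error bound.

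Later work treats other sampling schemes. El Haddad et al. (2013) bound the variance of ordinary stratified sampling for the region under a graph; see also Fakhereddine et al. (2016). El Haddad et al. (2020) obtain the rate $n^{-3/2}$ for Sudoku sampling of discrete chains, and El Haddad et al. (2023) study stratification for a class of multidimensional chains. Du et al. (2026) analyze Metropolis–Hastings chains driven by scrambled nets, by estimating the volume of a tube around the boundary of the integration region. They also report a scrambled-net version of the $n^{-3/2}$ rate for inversion.

**The Present Approach.** We work with a block of $m=\sqrt n$ consecutive chains and count those that move to a state not exceeding $z$. If their probabilities of doing so lie in an interval of length $w$, we show that this count has variance at most
$$\frac14+\frac{mw}{4}.$$
The two terms bound the two terms in the law of total variance, when we condition on the random numbers given to the block but not on their order. Since the chains are sorted, the lengths $w$ of the different blocks add up to at most the variation of the transition probability. This replaces all the geometry.

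The division into blocks and the recursion over the steps are those of L'Ecuyer et al. (2008). We use the classical negative correlation of sampling without replacement (see Joag-Dev and Proschan, 1983). We also use a mean-square form of Koksma's inequality, which is implicit in the original proof and appears, with the same level-set argument as below, as Lemma 3.4 of Du et al. (2026). Both facts are proved here. Our contribution is the conditioning argument of Lemma 1.

## 2 The Setting and the Algorithm

Let $X_0=x_0$ and $X_j=\varphi_j(X_{j-1},U_j)$, where the $\varphi_j$ are measurable, the $U_j$ are independent and uniform over $(0,1)$, and the states belong to a Borel set $\mathcal X\subseteq\mathbb R$. (Only the order of the states matters, so an absorbing state $\infty$ can be included by an increasing change of scale.) Write
$$F_j(z)=P[X_j\le z],\qquad F_j(z\mid x)=P[\varphi_j(x,U_j)\le z].$$
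The variation $V(g)$ of $g:\mathcal X\to\mathbb R$ is the supremum of $\sum_k|g(t_k)-g(t_{k-1})|$ over all finite increasing sequences $(t_k)$ in $\mathcal X$. Put
$$\Lambda_j(z)=V(F_j(z\mid\cdot)),\qquad \Lambda_j=\sup_z\Lambda_j(z).$$
We suppose that each $\Lambda_j$ is finite and that each cost function $c_j:\mathcal X\to\mathbb R$ has finite variation.

The algorithm starts $n$ copies at $x_0$. At step $j$, it sorts their states as $X_{(0),j-1}\le\dots\le X_{(n-1),j-1}$, takes *inputs* $u_{0,j},\dots,u_{n-1,j}\in(0,1)$, and sets
$$X_{i,j}=\varphi_j(X_{(i),j-1},u_{i,j}),\qquad 0\le i<n.$$
With $I$ denoting an indicator, define
$$\hat F_j(z)=\frac1n\sum_i I(X_{i,j}\le z),\qquad \tilde F_j(z)=\frac1n\sum_iF_j(z\mid X_{i,j-1}),\qquad \bar Y_{n,j}=\frac1n\sum_i c_j(X_{i,j}).$$

**Assumption 1** *Transitions are generated by inversion: $\varphi_j(x,u)=\inf\{z:F_j(z\mid x)\ge u\}$. Thus $\varphi_j(x,u)\le z$ if and only if $u\le F_j(z\mid x)$.*

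**Assumption 2** *We have $n=m^2$, and the ranks $0,\dots,n-1$ are divided into $m$ blocks of $m$ consecutive ranks. At every step, each block has exactly one input in each interval $J_r=[r/m,(r+1)/m)$, $0\le r<m$.*

Equivalently, each subsquare of the $m\times m$ grid holds one of the points $((i+0.5)/n,u_{i,j})$.

By *block sampling* we mean the following scheme. Independently for each block, draw a vector $\mathbf y=(y_0,\dots,y_{m-1})$ with $y_r$ uniform over $J_r$, and hand its entries to the chains of the block in a uniformly random order, independent of $\mathbf y$. The entries of $\mathbf y$ may depend on each other in any way.

**Assumption 3** *The input vectors of different steps are independent. At each step, all pairs of inputs have the same joint distributions as under a block sampling scheme.*

The stratified sampling of L'Ecuyer et al. (2008) draws one independent uniform point in each subsquare and sorts the points by their first coordinate. This is block sampling, because the first coordinates in a column are i.i.d., continuous, and independent of the second coordinates. Assumption 3 also covers their relaxation to pairwise independence: given the random orders, the offsets $u_{i,j}\bmod(1/m)$ need only be uniform and pairwise independent. Their own Assumption 3 is declared equivalent to stratified sampling, but its wording does not mention the random orders. Section 4.2 shows that the theorem is false if this part of the hypothesis is left out.

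## 3 Convergence

We write $\|W\|=E[W^2]^{1/2}$. If $W$ takes its values in a fixed interval of length 1, then $\mathrm{Var}[W]\le1/4$, since $W$ stays within $1/2$ of the midpoint.

### 3.1 A Single Block

**Lemma 1** *Fix $h_0,\dots,h_{m-1}\in[0,1]$, with minimum $a$, maximum $b$, and range $w=b-a$. For $y_r\in J_r$ and a permutation $\pi$ of $\{0,\dots,m-1\}$, let*
$$S=\sum_{r=0}^{m-1}B_r,\qquad B_r=I(y_r\le h_{\pi(r)}).$$

*(a) We always have $|S-\sum_ih_i|\le1+mw$.*

*(b) If each $y_r$ is uniform over $J_r$, and $\pi$ is uniform and independent of $\mathbf y$, then $E[S]=\sum_ih_i$ and $\mathrm{Var}[S]\le(1+mw)/4$.*

**Proof.** For $t\in[0,1]$, let $N(t)$ be the number of $r$ with $y_r\le t$. Since $y_r\in J_r$,
$$\lfloor mt\rfloor\le N(t)\le\lfloor mt\rfloor+1. \tag{1}$$
Hence $ma-1\le N(a)\le S\le N(b)\le mb+1$, while $ma\le\sum_ih_i\le mb$. This proves (a).

In case (b), we have $E[N(t)]=mt$, and averaging over $\pi$ gives
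$$E[S\mid\mathbf y]=\frac1m\sum_iN(h_i).$$
This random variable has mean $\sum_ih_i$. By (1), it lies in a fixed interval of length 1, so its variance is at most $1/4$.

Given $\mathbf y$, the $B_r$ have nonpositive covariances. Indeed, let $k_r$ be the size of the set $\{i:h_i\ge y_r\}$. These sets decrease with $r$, so for $r<s$, choosing $\pi(s)$ first,
$$E[B_rB_s\mid\mathbf y]=\frac{k_s}{m}\cdot\frac{k_r-1}{m-1}\le\frac{k_s}{m}\cdot\frac{k_r}{m}=E[B_s\mid\mathbf y]\,E[B_r\mid\mathbf y].$$
Also, $B_r$ does not depend on $\pi$ unless $a<y_r\le b$. Therefore $\mathrm{Var}[S\mid\mathbf y]\le(N(b)-N(a))/4$, and
$$\mathrm{Var}[S]=\mathrm{Var}\big[E[S\mid\mathbf y]\big]+E\big[\mathrm{Var}[S\mid\mathbf y]\big]\le\frac14+\frac{mw}{4}.\qquad\square$$

The original proof treats the counts in different subsquares, our $B_r$, as pairwise independent. They are so before the first coordinates are replaced by ranks, but in general not afterwards: if $m=2$ and $(h_0,h_1)=(0,1)$, then $B_0+B_1=1$ almost surely. The covariance inequality above closes this gap.

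### 3.2 From Distribution Functions to Costs

For a bounded Borel function $g$ on $\mathcal X$, define
$$e_j(g)=\frac1n\sum_ig(X_{i,j})-E[g(X_j)].$$
This is linear in $g$ and vanishes on constants. Put
$$D_j=\sup_z\|\hat F_j(z)-F_j(z)\|,\qquad \Delta_j=\sup_z|\hat F_j(z)-F_j(z)|,$$
so that $D_0=\Delta_0=0$.

**Lemma 2** *If $V(g)<\infty$, then $\|e_j(g)\|\le V(g)D_j$ and $|e_j(g)|\le V(g)\Delta_j$.*

**Proof.** First let $g$ be nondecreasing, with infimum $\alpha$ and supremum $\beta$. Each set $\{g\le t\}$ is empty, all of $\mathcal X$, or the intersection of $\mathcal X$ with $(-\infty,z]$ or $(-\infty,z)$. So $\|e_j(I(g\le t))\|\le D_j$, where the open half-line follows from the closed ones by bounded convergence. Since $g=\beta-\int_\alpha^\beta I(g\le t)\,dt$, Fubini's theorem and Minkowski's inequality give
$$\|e_j(g)\|\le\int_\alpha^\beta\|e_j(I(g\le t))\|\,dt\le(\beta-\alpha)D_j=V(g)D_j.$$

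In general, let $v(x)$ be the variation of $g$ over $\mathcal X\cap(-\infty,x]$. The functions $(v+g)/2$ and $(v-g)/2$ are nondecreasing, their difference is $g$, and their variations add up to $V(v)\le V(g)$. The triangle inequality gives the first claim. The same argument with $|\cdot|$ in place of $\|\cdot\|$ gives the second. □

We apply this lemma to two quantities:
$$\tilde F_j(z)-F_j(z)=e_{j-1}(F_j(z\mid\cdot)),\qquad \bar Y_{n,j}-E[c_j(X_j)]=e_j(c_j). \tag{2}$$
The first identity holds because $F_j(z)=E[F_j(z\mid X_{j-1})]$.

### 3.3 The Worst-Case Error Bound

Let Assumptions 1 and 2 hold. Fix $j\ge1$ and $z$, and put $h_i=F_j(z\mid X_{(i),j-1})$. Let $S_\ell$ be the sum of $I(u_{i,j}\le h_i)$ over block $\ell$, and let $w_\ell$ be the range of the $h_i$ in that block. Each $S_\ell$ has the form considered in Lemma 1, and
$$n\big(\hat F_j(z)-\tilde F_j(z)\big)=\sum_{\ell=1}^mS_\ell-\sum_{i=0}^{n-1}h_i,\qquad \sum_{\ell=1}^mw_\ell\le\sum_{i=1}^{n-1}|h_i-h_{i-1}|\le\Lambda_j(z). \tag{3}$$
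The equality uses inversion. The last inequality holds because the states are sorted.

We first recover Propositions 6(b) and 8 of L'Ecuyer et al. (2008). They are not needed for the variance bound.

**Proposition 3** *Under Assumptions 1 and 2, for all $j\ge1$ and $z\in\mathbb R$, we have $|\hat F_j(z)-\tilde F_j(z)|\le(\Lambda_j(z)+1)n^{-1/2}$,*
$$\Delta_j\le n^{-1/2}\sum_{k=1}^j(\Lambda_k+1)\prod_{i=k+1}^j\Lambda_i,\qquad\text{and}\qquad |\bar Y_{n,j}-E[c_j(X_j)]|\le V(c_j)\Delta_j.$$

**Proof.** By Lemma 1(a) and (3),
$$n|\hat F_j(z)-\tilde F_j(z)|\le\sum_\ell(1+mw_\ell)\le m(1+\Lambda_j(z)).$$
Lemma 2 and (2) then give the bound for the cost and the recursion $\Delta_j\le(\Lambda_j+1)n^{-1/2}+\Lambda_j\Delta_{j-1}$, which we iterate from $\Delta_0=0$. □

### 3.4 The Variance Bound

The next result is the main theorem. Its constant is
$$\Gamma_j=\frac1{4n^{3/2}}\sum_{k=1}^j(\Lambda_k+1)\prod_{i=k+1}^j\Lambda_i^2.$$

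**Proposition 4** *Under Assumptions 1, 2, and 3, for all $j\ge1$ and $z\in\mathbb R$,*
$$E\big[(\hat F_j(z)-\tilde F_j(z))^2\big]\le\frac{\Lambda_j+1}{4n^{3/2}}, \tag{4}$$
$$E\big[(\hat F_j(z)-F_j(z))^2\big]\le\Gamma_j, \tag{5}$$
$$E\big[(\bar Y_{n,j}-E[c_j(X_j)])^2\big]\le\Gamma_jV(c_j)^2. \tag{6}$$
*In particular, the variances of these three differences obey the same bounds.*

**Proof.** Condition on the $\sigma$-field $\mathcal G$ generated by the inputs of steps $1,\dots,j-1$. This fixes the $h_i$ and does not change the distribution of the inputs of step $j$. The conditional mean and variance of $\sum_iI(u_{i,j}\le h_i)$ depend only on the distributions of pairs of inputs, so we may compute them under block sampling. There the $S_\ell$ are conditionally independent and Lemma 1(b) applies to each. By (3), we obtain $E[\hat F_j(z)\mid\mathcal G]=\tilde F_j(z)$ and
$$\mathrm{Var}[\hat F_j(z)\mid\mathcal G]\le\frac1{n^2}\sum_{\ell=1}^m\frac{1+mw_\ell}{4}\le\frac{\Lambda_j+1}{4n^{3/2}}.$$
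Taking expectations proves (4).

The difference $\hat F_j(z)-\tilde F_j(z)$ has conditional mean zero, so it is orthogonal to the $\mathcal G$-measurable variable $\tilde F_j(z)-F_j(z)$. By (2) and Lemma 2, the latter has norm at most $\Lambda_jD_{j-1}$. Hence
$$D_j^2\le\frac{\Lambda_j+1}{4n^{3/2}}+\Lambda_j^2D_{j-1}^2.$$
Iterating from $D_0=0$ gives $D_j^2\le\Gamma_j$, which is (5). Lemma 2 with $g=c_j$ gives (6). □

## 4 Two Illustrations

In both examples, $m$ is odd, $\mathcal X=\{0,1\}$, and $x_0=0$. The number of inputs of a block that do not exceed $1/2$ will be $(m-1)/2$ plus a Bernoulli variable of mean $1/2$.

### 4.1 The Bound Is Attained

Let $F_j(0\mid x)=1/2$ for both states and let $c_j(x)=x$. Then $\Lambda_j=0$, $V(c_j)=1$, and $\Gamma_j=n^{-3/2}/4$. Under stratified sampling, the $m$ block counts at $z=0$ are independent, each with variance $1/4$. So (4) and (5) at $z=0$, as well as (6), hold with equality.

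### 4.2 The Random Orders Matter

Now let state 1 be absorbing and keep $F_j(0\mid0)=1/2$, so that $\Lambda_j=1/2$. Replace the uniformly random orders by random cyclic shifts. That is, independently for each block and step, draw $R$ uniformly from $\{0,\dots,m-1\}$ and give chain $i$ of the block a uniform input in $J_{(i+R)\bmod m}$, with all offsets independent. Then Assumption 2 holds, each input is uniform over $(0,1)$, and the offsets are i.i.d. uniform.

After step 1, there are $m(m-1)/2+K$ chains in state 0, where $K$ is binomial with parameters $m$ and $1/2$. At step 2, these chains fill $(m-1)/2$ blocks and the first $K$ places of the next block. Let $R$ be the shift of that block and $T$ the number of its chains that stay in state 0.

Up to an error of at most $1/2$, $T$ is the length of the intersection of the arcs $[R,R+K)$ and $[0,m/2)$ on a circle of length $m$. Thus
$$\big|T-|R-m/2|\big|\le|K-m/2|+1/2.$$
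As $m\to\infty$, the bounded variable $T/m$ therefore converges in distribution to the uniform law on $[0,1/2]$. Since $T$ is independent of the counts in the other blocks,
$$n\,\mathrm{Var}[\hat F_2(0)]\ge\mathrm{Var}[T/m]\longrightarrow1/48.$$
So one point per subsquare, uniform inputs, and independent offsets do not by themselves give a variance of order $n^{-3/2}$.

## 5 Conclusion

For a real-valued chain simulated by inversion, the variance bound for stratified array-RQMC reduces to an estimate for one block of sorted chains. In the factor $\Lambda_j+1$, the term 1 comes from the values of the inputs and the term $\Lambda_j$ from their random assignment to the chains. The proof needs no independence between the offsets within a block. It does use the pair distributions of independent, uniformly ordered blocks, so it does not apply as it stands to scrambled nets or shifted lattices.
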